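# OPTIMUM KERNELS AND MINIMAX BOUNDS FOR ESTIMATING DISCONTINUOUS DENSITIES ON CONES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ghosh and Huang showed that a one-sided triangle is the best nonnegative kernel for a density on a half-line when the error is integrated over the support. We find how far this can be improved in any dimension $d$, in the asymptotic minimax sense over Sobolev balls of integer order $s$. The supports are the sets closed under addition of a pointed convex cone $C$. We give a variational formula for the exact minimax IMSE of all estimators, linear or not, that use at $x$ only the observations in $x+C$. The same formula holds for all nonrandom kernels, signed or not, that must serve every such support. For $s=1$ and acute $C$, the best nonnegative kernel is a linear ramp on $C$. No estimator in either class reduces its maximum risk by a factor of $\pi^2/4$, and this constant is sharp as $d\to\infty$. For the orthant, the minimax constant exceeds Pinsker's by a factor asymptotic to an explicit multiple of $d^{2s}$.

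*Key words and phrases:* Discontinuous densities, convex cones, one-sided kernels, minimax lower bounds, relative efficiency, Nehari's theorem.

## 1. Introduction

Let $X_1,\dots,X_n$ be a random sample from a density $f$ on $\mathbb R^d$ that is smooth on a set $S$, vanishes outside $S$, and may jump at the boundary. We write the Rosenblatt–Parzen estimator as

$$f_n(x)=(nb_n^d)^{-1}\sum_{i=1}^n w(b_n^{-1}[X_i-x]).\tag{1.1}$$

A *kernel* is any real $w\in L^2(\mathbb R^d)$. It is called *nonnegative* if it is a probability density. Following Section 4 of Ghosh and Huang (1992), we measure an estimator $T_n$ by its integrated mean square error (IMSE) over the support,

$$\tilde R_n(T_n,f,S)=\int_S E[T_n(x)-f(x)]^2dx.\tag{1.2}$$

For $S=[\alpha,\infty)$ and $f(\alpha)>0$, their Theorem 4.1 identifies the best nonnegative kernel as a right triangle on $\mathbb R^+$ (in our sign convention), with

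$$\tilde R_n\sim\Big[\frac43\int_S f'(x)^2dx\Big]^{1/3}n^{-2/3}.\tag{1.3}$$

Symmetric nonnegative kernels give only the order $n^{-1/2}$ (see van Eeden (1985)). The triangle avoids the jump by never looking to the left of $x$, so it needs no knowledge of $\alpha$. We ask what this device achieves in $d$ dimensions, and how much signed kernels or nonlinear estimators can add.

Throughout, $C\subset\mathbb R^d$ is a closed convex cone that has interior points and contains no line. An *upper set* is a nonempty Borel set $S$ with $S+C\subset S$. For $d=1$ and $C=\mathbb R^+$ these are the half-lines and $\mathbb R$. For the orthant they include the orthant itself and the monotone supports of frontier analysis (Korostelev *et al.* (1995)). Fix an integer $s\ge1$ and $Q>0$. Write $\|\cdot\|$ for the $L^2$ norm, and put

$$\hat g(\xi)=\int e^{-i\langle\xi,z\rangle}g(z)dz,\qquad |g|_s^2=(2\pi)^{-d}\int|\xi|^{2s}|\hat g(\xi)|^2d\xi,$$

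so that $|g|_1^2=\int|\nabla g|^2$. Our family is

$\mathcal F(S)$: *all densities $f=g1_S$, where $g\in L^2(\mathbb R^d)$ and $|g|_s^2\le Q$.*

For a kernel $w$ define

$$M(w)=\operatorname*{ess\,sup}_\xi\frac{|1-\hat w(\xi)|}{|\xi|^{s}},\qquad L(w)=\|w\|^2M(w)^{d/s},\tag{1.4}$$

with $L(w)=\infty$ when $M(w)=\infty$. The functional $L$ is unchanged by the dilation $w_b=b^{-d}w(\cdot/b)$. Let $(w\star g)(x)=\int w(z)g(x+z)dz$. If $w$ vanishes outside $C$, then $Ef_n=w_{b_n}\star g$ on $S$, and Plancherel's theorem gives

$$\tilde R_n(f_n,f,S)\le(nb_n^d)^{-1}\|w\|^2+QM(w)^2b_n^{2s}\tag{1.5}$$

for every upper set $S$ and every $f\in\mathcal F(S)$. The bandwidth

$$b_n(w)=[d\|w\|^2/\{2sQM(w)^2n\}]^{1/(d+2s)}\tag{1.6}$$

minimizes the right-hand side. The minimum is $\rho_n(L(w))$, where

$$\rho_n(L)=(1+2s/d)\,Q^{d/(d+2s)}\,[dL/(2sn)]^{2s/(d+2s)}.\tag{1.7}$$

Let $L_s(C)$ be the infimum of $L(w)$ over kernels vanishing outside $C$. With no restriction on the support, the best choice is $\hat w=(1-|\xi|^s)_+$, and

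$$L_s(\mathbb R^d)=\frac{2s^2v_d}{(2\pi)^d(d+s)(d+2s)},\tag{1.8}$$

where $v_d$ is the volume of the unit ball. The number $\rho_n(L_s(\mathbb R^d))$ is Pinsker's asymptotic minimax risk for densities without a boundary (see Pinsker (1980), Efroimovich and Pinsker (1982) and Golubev (1992)).

Much is known about boundary correction by kernels that vary with $x$. Cheng *et al.* (1997) obtain optimal weights at an endpoint, and Müller and Stadtmüller (1999) construct multivariate boundary kernels. Bertin *et al.* (2019, 2023) and Bertin and Klutchnikoff (2026) obtain minimax rates on bounded and irregular domains. One-sided minimax estimation on the line belongs to filtering theory (Golubev (1982), Kassam and Poor (1985)), where No and Weissman (2014) identify the minimax risk with a channel capacity. Such identities, like spectral factorization, rest on a total order. Factorization extends to half-spaces (Helson and Lowdenslager (1958)), but a pointed cone orders $\mathbb R^d$ only partially when $d\ge2$. That is the case of interest here, and we know of no earlier exact constants for it.

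Section 2 shows that $\rho_n(L_s(C))$ is the asymptotic minimax risk for two large classes of estimators (Theorem 2.1). Section 3 extends the triangle and (1.3), in minimax form, to acute cones, and proves that the efficiency of the resulting kernel always exceeds $4/\pi^2$ (Theorem 3.1). Section 4 evaluates $L_s(C)$ in high dimensions for a class of cones containing the orthants, and shows that $4/\pi^2$ is best possible (Theorem 4.1 and Corollary 4.1). Whenever both limits occur, $n\to\infty$ is taken before $d\to\infty$.

## 2. Cone-sided estimators and the main result

Call a jointly measurable estimator $T_n$ *$C$-sided* if $T_n(x)$ depends on the sample only through the pairs $(i,X_i)$ with $X_i\in x+C$.

**THEOREM 2.1.** *We have $0<L_s(C)<\infty$, and the infimum is attained by a kernel $w^*$ that is unique up to dilation. Put $\rho_n^*=\rho_n(L_s(C))$.*

(i) *The estimator* (1.1) *with kernel $w^*$ and bandwidth $b_n(w^*)$ is $C$-sided. It satisfies $\tilde R_n\le\rho_n^*$ for all $n$, all upper sets $S$ and all $f\in\mathcal F(S)$.*

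(ii) *For each fixed upper set $S$, every sequence of $C$-sided estimators satisfies*

$$\liminf_{n\to\infty}\ \sup_{f\in\mathcal F(S)}\tilde R_n(T_n,f,S)/\rho_n^*\ge1.$$

(iii) *Every sequence of estimators* (1.1) *with nonrandom kernels $w_n\in L^2(\mathbb R^d)$ and bandwidths, not depending on $S$, satisfies*

$$\liminf_{n\to\infty}\ \sup_S\sup_{f\in\mathcal F(S)}\tilde R_n(f_n,f,S)/\rho_n^*\ge1,$$

*where $S$ ranges over the upper sets.*

In (ii) the estimator may be nonlinear and may know $S$, which can be $C$ itself. In (iii) the kernel may take negative values, change shape with $n$ and have any support. We make no claim about nonlinear estimators that look outside $x+C$, or about unrestricted kernels tailored to a single $S$.

We need some geometry. The function $y\mapsto\int_Ce^{-\langle y,z\rangle}dz$ (Vinberg (1963)) is finite and strictly convex on the interior of the dual cone. It tends to infinity at the boundary and is homogeneous of degree $-d$. Its minimum over the unit ball is therefore attained at a single unit vector $u$, which we call the *axis* of $C$. The section

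$$D=\{z\in C:\langle u,z\rangle=1\}$$

is compact, and the Lagrange condition says that its centroid is $u$. Let $\kappa=\kappa(C)$ be the volume of $\{z\in C:\langle u,z\rangle\le1\}$. Then $D$ has $(d-1)$-dimensional volume $d\kappa$, and

$$\int_C(1-\langle u,z\rangle/\ell)_+^k\,dz=\kappa\ell^d\Big/\binom{d+k}{k},\qquad \ell>0,\quad k\ge1.\tag{2.1}$$

For the rest of this section put $b=n^{-1/(d+2s)}$, so that $(nb^d)^{-1}=b^{2s}$. Minimizing over dilations, as in (1.5)–(1.7), gives

$$\rho_n^*=\mu b^{2s},\qquad \mu=\inf\{\|w\|^2+QM(w)^2:w\in L^2(C)\}.\tag{2.2}$$

Two lemmas prepare the proof. The first is a duality of the kind used for linear functionals by Ibragimov and Has'minskii (1984) and Donoho (1994), followed by a factorization.

**LEMMA 2.1.** *For $0<\mu'<\mu$ there are real $\phi,\gamma\in C_c^\infty(\mathbb R^d)$ with $\int\phi=0$ and $|\phi|_s^2<Q$ such that the convolution $h=\phi*\gamma$ satisfies*

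$$h(0)^2>\mu'\Big[\|\gamma\|^2+\int_Ch^2\Big].\tag{2.3}$$

PROOF. Let $\mathcal H$ be the space of real $h$ with $\hat h\in C_c^\infty(\mathbb R^d\setminus\{0\})$, and put $N(h)=(2\pi)^{-d}\int|\xi|^s|\hat h|$. Suppose that

$$h(0)^2\le\mu'\Big[N(h)^2/Q+\int_Ch^2\Big]\quad\text{for all }h\in\mathcal H.\tag{2.4}$$

Embed $\mathcal H$ in $L^2(C)\oplus L^1(\mathbb R^d;\mathbb C)$ by $h\mapsto(h|_C,(2\pi)^{-d}|\xi|^s\hat h)$. The real Hahn–Banach theorem provides a real $w\in L^2(C)$ and a bounded $G$ with $\|w\|^2+Q\|G\|_\infty^2\le\mu'$ and

$$h(0)=\int_Cwh+(2\pi)^{-d}\operatorname{Re}\int|\xi|^s\,\overline G\,\hat h,\qquad h\in\mathcal H.$$

We may replace $G$ by $[G(\xi)+\overline{G(-\xi)}]/2$. The identity then says that $1-\hat w=|\xi|^sG$ almost everywhere. Hence $\mu\le\mu'$, a contradiction.

Take $h\in\mathcal H$ violating (2.4). Let $\chi\in C_c^\infty(\mathbb R^d\setminus\{0\})$ be real and even, and equal to one on the support of $\hat h$. Define

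$$\hat\phi=\chi\,|\xi|^{-s/2}(|\hat h|^2+\varepsilon)^{1/4},\qquad \hat\gamma=|\xi|^{s/2}\,\hat h\,(|\hat h|^2+\varepsilon)^{-1/4}.$$

Then $\phi$ and $\gamma$ are real Schwartz functions with $\phi*\gamma=h$ and $\int\phi=0$. Also $\|\gamma\|^2\le N(h)$, and $|\phi|_s^2\to N(h)$ as $\varepsilon\to0$. Replace the pair by $(t\phi,\gamma/t)$ with $t^2$ slightly less than $Q/N(h)$. For small $\varepsilon$ we obtain (2.3) and $|\phi|_s^2<Q$. These strict inequalities survive approximation in the Schwartz topology by compactly supported functions, and the approximation can preserve $\int\phi=0$. □

**LEMMA 2.2.** *Suppose that, along a subsequence, the estimators* (1.1) *with kernels $w_n$ and bandwidth $b$ satisfy $\sup_S\sup_f\tilde R_n=O(b^{2s})$, and that $w_n\to w$ weakly in $L^2$. Then $w=0$ almost everywhere outside $C$.*

PROOF. Fix $z_0\notin C$. Let $U$ be an open ball about the origin with radius less than half the distance from $z_0$ to $C$. Put

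$$A=z_0+\{z\in C:\langle u,z\rangle<\varepsilon\},\qquad A'=(U+C)\cup(z_0+\{z\in C:\langle u,z\rangle\ge\varepsilon\}).$$

For small $\varepsilon$ these sets are disjoint. Both $A'$ and $A'\cup A$ are upper sets, and they meet every half-space $\{\langle u,z\rangle\le c\}$ in a bounded set. Hence there is a lattice $\Lambda$ in $u^\perp$ such that $A+k$ misses $(A'\cup A)+k'$ for distinct $k,k'\in\Lambda$.

The set $\Lambda_n=\{k\in\Lambda:|bk|\le1\}$ has at least a constant times $b^{1-d}$ points. For each $I\subset\Lambda_n$,

$$S_I=\bigcup_{k\in\Lambda_n}b(A'+k)\ \cup\ \bigcup_{k\in I}b(A+k)$$

is an upper set containing $C$. By dilation, choose a nonnegative $g\in C_c^\infty$ with $\int_Cg=1$ and $|g|_s^2\le Q$ that equals a constant $a>0$ on $\{|x|\le2\}$. The integral of $g1_{S_I}$ lies between $1$ and $\int g$, and its normalization belongs to $\mathcal F(S_I)$.

Write $\Delta_nf=(w_n)_b\star f-f$ for the bias. The hypothesis gives

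$$\int_{S_\emptyset}[\Delta_n(g1_{S_I})]^2=O(b^{2s})$$

uniformly in $I$. For large $n$ we have, on $S_\emptyset$,

$$\Delta_n(g1_{S_I})=\Delta_n(g1_{S_\emptyset})+a\sum_{k\in I}(w_n)_b\star1_{b(A+k)}.$$

Choose $I$ by independent fair coin tosses. The expected square is at least the variance, and $b(U+k)\subset S_\emptyset$ for each $k\in\Lambda_n$. Therefore

$$\frac{a^2}{4}\,|\Lambda_n|\,b^d\int_U(w_n\star1_A)^2=O(b^{2s}).$$

The integral is thus $O(b^{2s-1})$, and so $w\star1_A=0$ on $U$. Divide by the volume of $A$ and let $\varepsilon\to0$. Continuity of translation in $L^2$ gives $w=0$ almost everywhere on $z_0-U$. □

PROOF OF THEOREM 2.1. Let $v$ be a bounded function on $[1,2]$ with integral one whose moments of orders $1,\dots,s-1$ vanish. Let $Z$ be uniform on a ball in $C$. The mixture of the densities of $rZ$ with weight $v(r)dr$ has finite $M$, by Taylor's theorem. Hence $L_s(C)<\infty$, while $L_s(C)\ge L_s(\mathbb R^d)>0$. The set $\{w\in L^2(C):M(w)\le1\}$ is closed and convex, and its unique element of least norm is $w^*$. Part (i) follows from (1.5).

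*A family of densities.* Fix a real $\phi\in C_c^\infty$ with $\int\phi=0$ and $|\phi|_s^2<Q$, and fix $0<\varepsilon<1/3$. Take a density in $C_c^\infty$ that equals one on a ball of volume $1-\varepsilon$. An upper set $S$ contains arbitrarily large balls. So, by dilating and translating, we obtain a density $f_0$ supported in $S$ such that

- $|f_0|_s+|\phi|_s<\sqrt Q$;
- $f_0=1/V$ on a ball $B_1$ of volume $(1-\varepsilon)V$, for some large $V$.

Let $B_2$ and $B_3$ be concentric with $B_1$, with volumes $(1-2\varepsilon)V$ and $(1-3\varepsilon)V$. For fixed $\delta>0$ put $J=\{j\in\mathbb Z^d:b\delta j\in B_2\}$ and

$$f_\theta(x)=f_0(x)+b^sV^{-1/2}\delta^{d/2}\sum_{j\in J}\theta_j\,\phi(x/b-\delta j).\tag{2.5}$$

The $\theta_j$ will be independent, identically distributed and bounded, with mean zero and variance one. Then $|f_\theta-f_0|\le Kb^s$ for a constant $K$, and $f_\theta$ is a density for large $n$. Since $(b\delta)^d|J|/V\to1-2\varepsilon$,

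$$E|f_\theta-f_0|_s^2\to(1-2\varepsilon)|\phi|_s^2.$$

Moreover, $|f_\theta-f_0|_s^2$ is a quadratic form in $\theta$ with $O(b^{-d})$ nonzero coefficients, each of size $O(b^d)$. Its variance is therefore $O(b^d)$, and

$$P\{f_\theta\in\mathcal F(S)\}\to1.\tag{2.6}$$

*Proof of* (ii). Take $\mu'<\mu$, and take $\phi,\gamma,h$ from Lemma 2.1. Give the $\theta_j$ a smooth, compactly supported density with Fisher information at most $1+\varepsilon$. A smoothly truncated and rescaled normal density will do.

Fix $x\in B_3$, and differentiate in $\theta$ in the direction $c_j=\delta^{d/2}\gamma(\delta j-x/b)$. For large $n$, every $j$ with $c_j\ne0$ lies in $J$. The derivative $\dot f$ of (2.5) satisfies

$$\dot f(x+bz)=b^sV^{-1/2}h_x(z),\qquad h_x(z)=\delta^d\sum_j\gamma(\delta j-x/b)\,\phi(z-\delta j+x/b).$$

The functions $h_x$ are supported in a fixed ball. They are Riemann sums for $h$, and $|c|^2$ is a Riemann sum for $\|\gamma\|^2$. By (2.3) we can fix $\delta$ so small that, for all $x$ and $n$, $|h_x(0)|\ge|h(0)|/2$ and

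$$h_x(0)^2\ge\mu'\Big[|c|^2+\int_Ch_x^2\Big].\tag{2.7}$$

The estimator $T_n(x)$ sees $X_i$ when $X_i\in x+C$, and otherwise sees only that $X_i\notin x+C$. The Fisher information of these censored data in the direction $c$ is

$$I_x(\theta)=n\int_{x+C}\frac{\dot f^2}{f_\theta}+\frac{n\big(\int_{x+C}\dot f\big)^2}{P_\theta(X_1\notin x+C)}.$$

The last denominator is bounded away from zero, because $x+C$ lies in a half-space through $x$ and $B_1$ contains a ball of fixed radius about $x$. Since $nb^{d+2s}=1$, we have, uniformly in $x$ and $\theta$,

$$I_x(\theta)=(1+o(1))\int_Ch_x^2+O(b^d).$$

The van Trees inequality (Gill and Levit (1995)), applied in the direction $c$, states that

$$E[T_n(x)-f_\theta(x)]^2\ge\frac{\dot f(x)^2}{EI_x(\theta)+(1+\varepsilon)|c|^2},$$

where the expectations include the prior. By (2.7), the right-hand side is at least $(1+o(1))\mu'b^{2s}/[(1+\varepsilon)V]$, uniformly for $x\in B_3$.

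We may assume that $T_n(x)$ lies within $Kb^s$ of $f_0(x)$. Indeed, truncating it to that range keeps it $C$-sided and does not increase its error at any $f_\theta$. Its loss on $B_3$ is then $O(b^{2s})$ for every $\theta$. By (2.6), the parameters with $f_\theta\notin\mathcal F(S)$ contribute $o(b^{2s})$ to the Bayes risk. Integration over $B_3$ gives

$$\sup_{f\in\mathcal F(S)}\tilde R_n\ge\Big[\frac{1-3\varepsilon}{1+\varepsilon}\,\mu'+o(1)\Big]b^{2s}.$$

Let $\varepsilon\to0$ and $\mu'\to\mu$, and use (2.2).

*Proof of* (iii). Absorbing a dilation into $w_n$, we may take the bandwidth to be $b$. Suppose that the maximum risk is at most $\mu'b^{2s}$ along a subsequence. For $S=\mathbb R^d$,

$$\tilde R_n=\|\Delta_nf\|^2+b^{2s}\|w_n\|^2-n^{-1}\|f+\Delta_nf\|^2.\tag{2.8}$$

Since $\|\Delta_nf\|^2\le\tilde R_n$, the last term is $O(n^{-1})=o(b^{2s})$ when $\|f\|$ is bounded. Thus $\|w_n\|$ is bounded. We may assume that $w_n\to w$ weakly, and Lemma 2.2 gives $w\in L^2(C)$.

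Now use (2.5) with any admissible $\phi$ and with $\theta_j=\pm1$. Take $\delta$ so large that the summands have disjoint supports. Then every $f_\theta$ belongs to $\mathcal F(\mathbb R^d)$ for large $n$. Averaging (2.8) over the signs gives

$$\|w_n\|^2+(1-2\varepsilon+o(1))\|w_n\star\phi-\phi\|^2\le\mu'+o(1).$$

Weak lower semicontinuity, followed by $\varepsilon\to0$, yields

$$\|w\|^2+\|w\star\phi-\phi\|^2\le\mu'.$$

By approximation this holds for all $\phi\in\mathcal H$ with $|\phi|_s^2<Q$. Taking the supremum over such $\phi$, we obtain

$$\|w\|^2+QM(w)^2\le\mu'.\tag{2.9}$$

Hence $\mu'\ge\mu$. □

## 3. Relative efficiency of the best nonnegative kernel

Call $C$ *acute* if $\langle z,z'\rangle\ge0$ for all $z,z'\in C$. Orthants, circular cones of half-angle at most $\pi/4$ and cones of positive semidefinite matrices are acute.

**THEOREM 3.1.** *Let $s=1$, let $C$ be acute, and put $\ell_0=1+2/d$. Among nonnegative kernels vanishing outside $C$, the functional $L(w)$ is minimized, uniquely up to dilation, by*

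$$w^+(z)=\frac{d+1}{\kappa\ell_0^d}\,(1-\langle u,z\rangle/\ell_0)_+\,1_C(z),\qquad L^+=L(w^+)=\frac{2(d+1)}{(d+2)\kappa\ell_0^d}.\tag{3.1}$$

*The kernel $w^+$ with bandwidth $[dL^+/(2Qn)]^{1/(d+2)}$ has maximum risk at most $\rho_n(L^+)$. For nonnegative $w_n$, Theorem* 2.1(iii) *holds with $\rho_n(L^+)$ in place of $\rho_n^*$. The efficiency $e(C)=\rho_n^*/\rho_n(L^+)$ satisfies*

$$e(C)\ge\frac4{\pi^2}\Big[\frac{(d+3)(d+4)}{12}\Big]^{2/(d+2)}>\frac4{\pi^2}.\tag{3.2}$$

For $d=1$, $w^+$ is the triangle of Ghosh and Huang, and $\rho_n(L^+)$ is (1.3) with $Q$ in place of $\int f'^2$. By Theorem 2.1, inequality (3.2) compares $w^+$ with all $C$-sided estimators, and with all kernels that serve every upper set.

The following lemma holds for every $s$, and $C$ need not be acute. It tests a kernel against functions that vary only along the axis.

**LEMMA 3.1.** *Let $w\in L^2(C)$ have $M(w)\le1$. Let $p\not\equiv0$ be a real function on $[0,\infty)$ that has $s$ square-integrable weak derivatives and vanishes on $[\ell,\infty)$. Put $\psi(r)=\|p\|^{-2}\int_0^\infty p(x)p(x+r)dx$. Then*

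$$\int_Cw(z)\,\psi(\langle u,z\rangle)\,dz\ge1-\|p^{(s)}\|/\|p\|.\tag{3.3}$$

PROOF. Extend $p$ to the negative axis by its Taylor polynomial of degree $s-1$ at zero, multiplied by a slowly varying cutoff. This gives a compactly supported $\bar p$ with $\|\bar p^{(s)}\|$ as close to $\|p^{(s)}\|$ as we wish.

Write $z=ru+y$ with $y\in u^\perp$. Let $\chi\in C_c^\infty(u^\perp)$ be real with $\|\chi\|=1$, and let $\chi_R(y)=R^{-(d-1)/2}\chi(y/R)$. Put

$$\Phi(z)=\bar p(r)\chi_R(y),\qquad\Gamma(z)=p(r)1_{\{r\ge0\}}\chi_R(y).$$

Since $M(w)\le1$, Plancherel's theorem gives $\int\Gamma\,(\Phi-w\star\Phi)\le|\Phi|_s\|\Gamma\|$. That is,

$$\|p\|^2\Big[1-\int_Cw(z)\,\psi(r)\,(\chi\star\chi)(y/R)\,dz\Big]\le|\Phi|_s\|p\|.$$

The integrand vanishes outside the bounded set $\{z\in C:r\le\ell\}$. As $R\to\infty$, we have $(\chi\star\chi)(y/R)\to1$ boundedly and $|\Phi|_s\to\|\bar p^{(s)}\|$. This proves (3.3). □

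PROOF OF THEOREM 3.1. Let $Z$ have density $w^+$. By (2.1) and the centroid property of the axis, $EZ=u$. For a given $\xi$, split $EZ=Z_++Z_-$ according to the sign of $\langle\xi,Z\rangle$. Both parts lie in $C$, so acuteness gives $|Z_+-Z_-|\le|Z_++Z_-|=1$. Hence

$$|1-\widehat{w^+}(\xi)|\le E|\langle\xi,Z\rangle|=\langle\xi,Z_+-Z_-\rangle\le|\xi|.$$

Thus $M(w^+)\le1$, and equality follows by letting $\xi\to0$ along $u$. The value of $L^+$ follows from (2.1), and the risk bound from (1.5).

Next let $Z$ have any density $w\in L^2(C)$ with $M(w)=1$, and put $Y=\langle u,Z\rangle\ge0$. For $\varepsilon>0$, the function $(1-Ee^{-\zeta Y})/(\zeta+\varepsilon)$ is bounded and analytic for $\operatorname{Re}\zeta>0$, and continuous up to the imaginary axis. On that axis its modulus is at most one. By the Phragmén–Lindelöf principle the same bound holds throughout the half-plane. Letting $\varepsilon\downarrow0$ and then $\zeta\downarrow0$ gives $EY\le1$. Consequently

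$$\int_Cw(z)(1-\langle u,z\rangle/\ell_0)_+\,dz\ge1-1/\ell_0=2/(d+2).$$

The Cauchy–Schwarz inequality and (2.1) now give $\|w\|^2\ge L^+$, with equality only for $w=w^+$.

If the $w_n$ in the proof of Theorem 2.1(iii) are probability densities, their weak limit has $w\ge0$ and $\int w\le1$. Since $M(w)<\infty$ by (2.9), we have $\int w=1$. So (2.9) gives the lower bound with $\rho_n(L^+)$.

For (3.2), let $w\in L^2(C)$ be arbitrary with $M(w)=1$. Apply Lemma 3.1 with $p(x)=\cos(\pi x/2\ell)$ on $[0,\ell]$, where $\ell=\pi\ell_0/2$. The right-hand side of (3.3) is $2/(d+2)$. Direct integration gives

$$0\le\psi(r)=(1-r/\ell)\cos(\pi r/2\ell)\le\frac\pi2(1-r/\ell)^2,\qquad0\le r\le\ell.$$

By the Cauchy–Schwarz inequality and (2.1) with $k=4$,

$$\|w\|^2\ge\frac4{(d+2)^2}\cdot\frac4{\pi^2}\binom{d+4}4\frac1{\kappa\ell^d}=\frac{(d+3)(d+4)}{12}\Big(\frac2\pi\Big)^{d+2}L^+.$$

Since $e(C)=[L_1(C)/L^+]^{2/(d+2)}$, this is (3.2). □

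## 4. The minimax constant in high dimensions

Let $\lambda_s$ be the norm on $L^2(0,1)$ of $s$-fold integration,

$$\phi\mapsto\int_0^x\frac{(x-y)^{s-1}}{(s-1)!}\,\phi(y)\,dy.$$

In particular, $\lambda_1=2/\pi$. Let $\sigma^2(C)$ be the largest eigenvalue of the covariance matrix of the uniform distribution on $D$. The orthant has $\kappa=d^{d/2}/d!$ and $\sigma^2=1/(d+1)$. A circular cone of half-angle $\vartheta$ has $\sigma^2=\tan^2\vartheta/(d+1)$.

**THEOREM 4.1.** *For every $C$, $d$ and $s$,*

$$\kappa(C)L_s(C)\ge\Big(\frac{2s}{d+2s}\Big)^2\Big(\frac{d\lambda_s}{d+2s}\Big)^{d/s}.\tag{4.1}$$

*If $s$ is fixed and the cones $C_d\subset\mathbb R^d$ satisfy $\sigma(C_d)\to0$, then*

$$\lim_{d\to\infty}\,[\kappa(C_d)L_s(C_d)]^{s/d}=\lambda_s.\tag{4.2}$$

**COROLLARY 4.1.** *Let $C_d$ be the orthant and let $d\to\infty$. Then $e(C_d)\to4/\pi^2$, so the constant in* (3.2) *cannot be increased. For each fixed $s$, the ratio of the minimax risk to Pinsker's, which does not depend on $n$ or $Q$, satisfies*

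$$\frac{\rho_n(L_s(C_d))}{\rho_n(L_s(\mathbb R^d))}\sim\lambda_s^2\Big(\frac{2\pi d^2}{e^3}\Big)^s.\tag{4.3}$$

In high dimensions a cone has very little volume near its vertex. A kernel of small variance must therefore stay as far from the vertex as its bias allows. For $s=1$ and $M(w)\le1$, a nonnegative kernel can be delayed along the axis by at most one unit. A signed kernel can be delayed by almost $\pi/2$ units, as the next lemma shows. The connection between delays and norms of Volterra operators is familiar in control theory (Foias *et al.* (1986)).

**LEMMA 4.1.** *For each $\varepsilon>0$ there is a real $v\in C_c^\infty(\mathbb R)$, supported in $[1,\infty)$, such that $|1-\hat v(t)|\le(\lambda_s+\varepsilon)|t|^s$ for all $t$.*

PROOF. We use the theorem of Nehari (1957) in the following form (Peller (2003), Chapter 1, Section 8). If $c\in L^1(0,\infty)$ and $H$ is the operator on $L^2(0,\infty)$ with kernel $c(x+y)$, then $c$ extends to a tempered distribution on $\mathbb R$ whose Fourier transform is a function bounded by $\|H\|$.

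Let $a(x)=x^{s-1}/(s-1)!$ for $x>0$, and $a(x)=0$ otherwise. Choose $\ell>1$ with $\lambda_s\ell^s<\lambda_s+\varepsilon$, and take $c(x)=a(\ell-x)$. Up to a reflection, $H$ is $s$-fold integration on $(0,\ell)$, so $\|H\|=\lambda_s\ell^s$. Reflecting the extension and taking its real part, we obtain a distribution $G$ with

$$G=a\ \text{ on }(-\infty,\ell),\qquad\|\hat G\|_\infty\le\lambda_s\ell^s.$$

Let $a_0$ be $a$ times a smooth cutoff that equals one on $[0,\ell]$. Let $k$ be a smooth probability density supported in a short interval about zero. Let $m\in C_c^\infty$ be real and even, with $m(0)=1$ and $\hat m\ge0$, and put $m_R=m(\cdot/R)$. Define

$$A=a_0+m_R\,[k*(G-a_0)]=m_R\,(k*G)+[a_0-m_R\,(k*a_0)].$$

The first expression shows that $A$ has compact support, is smooth on $(0,\infty)$, and equals $a$ on $(-\infty,1]$.

In the second expression, the Fourier transform of $m_R\,(k*G)$ is an average of values of $\hat k\hat G$. It is therefore bounded by $\lambda_s\ell^s$. The bracket has arbitrarily small $L^1$ norm when the support of $k$ is short and $R$ is large. Thus we can arrange that $\|\hat A\|_\infty\le\lambda_s+\varepsilon$.

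The $s$-th distributional derivative of $A$ is $\delta_0-v$, where $v$ is smooth and compactly supported in $[1,\infty)$. Hence $|1-\hat v(t)|=|t|^s|\hat A(t)|$. □

PROOF OF THEOREM 4.1. In Lemma 3.1 choose $p$ so that $\|p\|=\lambda_s\ell^s\|p^{(s)}\|$. This is possible because integration is a compact operator and so attains its norm. Since $|\psi|\le1$, inequality (3.3) gives

$$\|w\|\,(\kappa\ell^d)^{1/2}\ge1-(\lambda_s\ell^s)^{-1}.$$

The choice $\lambda_s\ell^s=1+2s/d$ yields (4.1), and with it the lower bound in (4.2).

For the upper bound, fix $0<\varepsilon<1$ and take $v$ from Lemma 4.1. Choose distinct $\tau_1,\dots,\tau_s\in[1-\varepsilon,1]$. Solve a Vandermonde system for $c_1,\dots,c_s$ such that

$$\sum_jc_j=1,\qquad\sum_jc_j\tau_j^k=0\quad(1\le k<s).$$

None of these choices depends on $d$. Below, $K$ denotes constants that depend only on them.

Let $u+Y$ be uniform on $D$. Since $u\in D$, the point $r(u+\tau_jY)$ lies in $C$ for all $r>0$. Let $w$ be the density of the signed measure

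$$\sum_jc_j\int v(r)\,\mathrm{Law}\{r(u+\tau_jY)\}\,dr.$$

The $j$-th term has squared norm $c_j^2(d\kappa)^{-1}\int v(r)^2(r\tau_j)^{1-d}dr$. As $v$ is supported in $[1,\infty)$,

$$\|w\|^2\le K(1-\varepsilon)^{-d}/\kappa.\tag{4.4}$$

For $\xi=tu+\eta$ with $\eta\in u^\perp$,

$$\hat w(\xi)-\hat v(t)=\int v(r)e^{-itr}\,E\Big[\sum_jc_je^{-ir\tau_j\langle\eta,Y\rangle}-1\Big]dr.$$

By Taylor's theorem, its modulus is at most $KE|\langle\eta,Y\rangle|^s$. For the uniform distribution on a convex body, the $s$-th absolute moment of a linear functional is at most a constant, depending only on $s$, times the $s$-th power of its $L^2$ norm (Borell (1974)). Since $EY=0$, it follows that $|\hat w(\xi)-\hat v(t)|\le K\sigma^s|\eta|^s$. Hence

$$M(w)\le\lambda_s+\varepsilon+K\sigma^s.\tag{4.5}$$

Relations (1.4), (4.4) and (4.5) give

$$\limsup_{d\to\infty}\,[\kappa(C_d)L_s(C_d)]^{s/d}\le(1-\varepsilon)^{-s}(\lambda_s+\varepsilon).$$

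Now let $\varepsilon\to0$. □

PROOF OF COROLLARY 4.1. By (3.1), $(\kappa L^+)^{1/d}\to1$. By (4.2), $(\kappa L_1(C_d))^{1/d}\to2/\pi$. Hence $e(C_d)\to4/\pi^2$.

Stirling's formula gives $\kappa^{1/d}\sim e/\sqrt d$. By (1.8), it also gives $L_s(\mathbb R^d)^{1/d}\sim\{e/(2\pi d)\}^{1/2}$. Therefore

$$[L_s(C_d)/L_s(\mathbb R^d)]^{1/d}\sim\lambda_s^{1/s}\,d\,(2\pi/e^3)^{1/2}.$$

Raising this to the power $2sd/(d+2s)$ gives (4.3). □

## 5. Numerical results

We have no closed form for $L_s(C)$ in a fixed dimension $d\ge2$, but for $s=1$ and acute $C$ Theorem 3.1 encloses it. Table 1 evaluates the bound (3.2), which holds for every acute cone. It also gives the resulting bounds on the ratio in (4.3) for the orthant. The entries are computed from (1.8), (3.1) and (3.2), and are rounded outward.

Table 1. Bounds for $s=1$.

| $d$ | Lower bound on $e(C)$ | Minimax risk for the orthant divided by Pinsker's |
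|---|---|---|
| 2 | .640 | between 3.4 and 5.4 |
| 3 | .668 | between 5.9 and 9.0 |
| 5 | .676 | between 12.4 and 18.5 |
| 10 | .637 | between 34.8 and 54.7 |

Already in the plane, the restriction to a quadrant more than triples the minimax risk. The further restriction to nonnegative kernels costs a factor below $1.57$ in the plane, and below $\pi^2/4\approx2.47$ in every dimension.
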